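# A Sharp Load-Independent Threshold for Exact Convex Relaxation of OPF in Radial Networks with Linearized Upper Voltage Limits

Claude

*Autonomous unpublished manuscript*

*Abstract*—Li, Chen and Low showed that the second-order cone relaxation of optimal power flow (OPF) in radial networks is exact when reverse flows are suitably bounded, and that the voltages stay below their linearized values. We ask whether keeping these values inside the voltage band makes the bound on the flows unnecessary. We consider balanced networks without shunts or line limits, with impedance angles in $[\alpha,\beta]\subset(0,\pi/2)$ and a cost strictly increasing in the imported power. The band is uniform, has relative width $\Delta$, and its upper limit is imposed on the linearized voltages. The answer is governed by a depth $H$ that grows at most logarithmically with the cumulative impedance. For an explicit $\kappa(\alpha,\beta)$ and a constant $c(\alpha,\beta)$, the relaxation is exact for all loads and generation if $H\le\kappa^2/\Delta-c$. Among networks with $H\le\kappa^2/\Delta+c$ it can fail, and loss minimization is weakly NP-hard, even when no voltage limit binds.

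## I. INTRODUCTION

The branch flow model of Baran and Wu [2] describes a radial network by linear equations and one quadratic equality per line. Relaxing these equalities to second-order cones gives a convex relaxation of OPF. Li, Chen and Low [1] proved that it is exact when there are no upper voltage limits and the worst-case reverse flows, weighted by cumulative resistances and reactances, are small. The same theorem bounds each voltage from above by a linear expression in the loads. Gan, Li, Topcu and Low [3] imposed the upper voltage limit on that linear expression, and proved exactness under a condition, C1, on products of matrices formed from the generation limits.

Later work follows the same pattern. Reverse flows are restricted in [4]. Flow bounds enter the contraction conditions of [5], recently weakened in [6]. A second family of results lets the loads be increased at will [7], and [8] combines the two families region by region. A third family bounds the angle across each line, mainly for fixed voltage magnitudes [9]. Each of these conditions assumes something about the injections or the flows.

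In this paper we ask whether the voltage bound of [1] can replace such assumptions. *If the linearized voltages are below the upper limit and the true voltages are above the lower limit, is the relaxation exact whatever the loads are?*

We determine when this is so, in the worst case over networks whose impedance angles lie in a given interval $[\alpha,\beta]$. The model and its assumptions are stated in Section II. Let $\Delta$ be the relative width of the band in squared voltage. Let $H$ be the *harmonic depth* defined in (8); for a feeder of $n$ identical lines it is about $\frac12\ln n$. We prove the following.

- The relaxation is exact for arbitrary load constraints if $H\le\kappa^2/\Delta-c$ (Theorem 5). Theorem 4 gives a closed-form test with no unspecified constant.
- Among networks with $H\le\kappa^2/\Delta+c$, the relaxation can have a positive gap and loss minimization is NP-hard (Theorem 8).

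Here $\kappa$ is an explicit integral and $c$ depends only on $\alpha,\beta$. Thus exactness ends and NP-hardness begins at the same depth, up to an additive constant. Unless P = NP, no other polynomial-time method solves all instances more than a constant deeper than the cone relaxation does.

Inexact instances are known [10], and AC feasibility is weakly NP-hard on trees when all voltage magnitudes are fixed [11]. In our hard instances no voltage limit binds at an optimum, and the upper limits can be deleted. So the problem of [1] is itself NP-hard. To our knowledge this fact, the load-independent condition for unequal $r/x$ ratios, and the threshold are new.

We borrow several tools. The perturbation in Lemma 2 is a first-order form of the one in [3]. The multiplier recursion in Section IV is that of [1]. The linear dependence of the linearization error on the squared currents is standard; see, e.g., [5]. The last step of our reduction is a familiar encoding of number partitioning by an indefinite quadratic; compare [12].

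Section II presents the model. Section III proves the sufficient conditions, and Section IV shows that the threshold is sharp. Section V gives numerical examples.

## II. PROBLEM FORMULATION

### A. Branch flow model for radial networks

TABLE I: Notations.

| Symbol | Meaning |
|---|---|
| $j^-$ | parent of bus $j$; line $j$ joins $j^-$ to $j$ |
| $\mathcal P_k$, $D(j)$ | lines from bus 0 to bus $k$; descendants of $j$, including $j$ |
| $v_j$, $s_j$ | squared voltage magnitude and complex net load at bus $j$ |
| $\ell_j$, $S_j$ | squared current and sending-end complex power on line $j$ |
| $z_j=\lvert z_j\rvert u_j$, $u_j=e^{\mathbf i a_j}$ | impedance of line $j$, with angle $a_j$ |
| $Z_k=\sum_{j\in\mathcal P_k}z_j$ | cumulative impedance, with $Z_0=0$ |
| $\langle\sigma,\sigma'\rangle=\operatorname{Re}(\bar\sigma\sigma')$ | inner product on $\mathbb C=\mathbb R^2$ |

The network is a tree rooted at the substation bus 0, where $v_0=1$. For each line $j$,

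$$S_j=s_j+z_j\ell_j+\sum_{k:\,k^-=j}S_k,\tag{1}$$

$$v_j=v_{j^-}-2\langle z_j,S_j\rangle+|z_j|^2\ell_j,\tag{2}$$

$$v_{j^-}\ell_j=|S_j|^2.\tag{3}$$

Equations (2) and (3) imply $v_j\ell_j=|S_j-z_j\ell_j|^2$. Throughout, we assume

$$0<\alpha\le a_j\le\beta<\pi/2\quad\text{for all }j,\qquad \delta:=\beta-\alpha>0.$$

Dropping the terms in $\ell$ gives the linearized voltages

$$\hat v_k(s):=1-2\sum_{j\in\mathcal P_k}\Big\langle z_j,\sum_{i\in D(j)}s_i\Big\rangle.\tag{4}$$

### B. Optimal power flow

Fix limits $0<v_{\min}\le1\le v_{\max}$ with $\Delta:=v_{\max}/v_{\min}-1>0$. At each bus $k\ne0$ we impose

$$v_k\ge v_{\min},\tag{5}$$

$$\hat v_k(s)\le v_{\max}.\tag{6}$$

Let $P_0:=\sum_{j^-=0}\operatorname{Re}S_j$ be the imported power.

**OPF:**

$$\min_{S,\ell,v,s}\ f_0(P_0)+f(s)\qquad\text{s.t. (1)–(3), (5), (6), } s\in\mathcal S.$$

The function $f_0$ is strictly increasing. The function $f$ and the set $\mathcal S$ are arbitrary. The power loss $P_0-\sum_j\operatorname{Re}s_j$ is an objective of this form.

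This is the modified OPF of [3] with uniform limits. The voltage bound in [1, Theorem 4] is $\hat v_k$ evaluated at the smallest admissible loads. When that bound is at most $v_{\max}$, constraint (6) is redundant and OPF is the problem of [1].

For each line define

$$g_j:=|Z_j|^2-|Z_{j^-}|^2=|z_j|^2+2\langle Z_{j^-},z_j\rangle,\qquad h_j:=\frac{|z_j|^2}{g_j}\in(0,1].\tag{7}$$

The *harmonic depth* of the network is

$$H:=\max_{k\text{ not a leaf}}\ \sum_{j\in\mathcal P_k}h_j.\tag{8}$$

For identical lines in series, $h_j=1/(2j-1)$. We also use the *impedance ratio* $\Lambda$, the largest value of $|Z_k|/|Z_j|$ over non-leaf buses $k$ and $j\in\mathcal P_k$. We set $\Lambda=1$ if there is no such pair.

## III. EXACT RELAXATION

### A. Second-order cone relaxation

**ROPF** is OPF with (3) replaced by

$$v_{j^-}\ell_j\ge|S_j|^2.\tag{9}$$

It is convex if $f_0$, $f$ and $\mathcal S$ are. We call it *exact* if each of its optimal solutions satisfies (3).

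### B. Sufficient condition for exact relaxation

We first show that the voltage band limits the currents.

**Lemma 1.** *Every point satisfying (1) and (2) obeys*

$$\hat v_k-v_k=\sum_{j\in\mathcal P_k}g_j\ell_j+2\sum_{j\notin\mathcal P_k}\langle Z_{j\wedge k},z_j\rangle\ell_j,\tag{10}$$

*where $j\wedge k$ is the last common ancestor. Hence every feasible point of ROPF satisfies $v_k\le v_{\max}$ and*

$$\sum_{j\in\mathcal P_k}g_j\ell_j\le\Delta v_{\min}.\tag{11}$$

*Moreover, $H\le1+\ln\Lambda/(2\cos^2\delta)$.*

*Proof.* By (1), $S_i=\sum_{j\in D(i)}(s_j+z_j\ell_j)$. Substitute this in (2) and sum over $\mathcal P_k$. For $j\in\mathcal P_k$ the coefficient of $\ell_j$ in $\hat v_k-v_k$ is $2\langle Z_j,z_j\rangle-|z_j|^2=g_j$. The other coefficients are as stated. All are nonnegative, which gives $v_k\le\hat v_k$ and (11).

A line leaving bus 0 has $h_j=1$. For any other line,

$$g_j=\langle z_j,Z_j+Z_{j^-}\rangle\ge|z_j|(|Z_j|+|Z_{j^-}|)\cos\delta.$$

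Therefore

$$h_j\cos^2\delta\le\frac{|Z_j|-|Z_{j^-}|}{|Z_j|+|Z_{j^-}|}\le\frac12\ln\frac{|Z_j|}{|Z_{j^-}|},$$

and the right-hand side telescopes along a path. $\square$

At a feasible point of ROPF, define $y_j:=\bar z_jS_j/v_{j^-}$ and the real-linear map

$$A_j\sigma:=\sigma-2u_j\langle u_jy_j,\sigma\rangle=\sigma-2z_j\langle S_j,\sigma\rangle/v_{j^-}.$$

By (2),

$$\det A_j=1-2\operatorname{Re}y_j=\frac{v_j-|z_j|^2\ell_j}{v_{j^-}}.\tag{12}$$

Let $K$ be the open sector $\alpha+\beta-\pi/2<\arg\sigma<\pi/2$. It contains every $z_j$. Each $\sigma\in K$ has $\operatorname{Re}\sigma>0$ and $\langle z_j,\sigma\rangle>0$ for all $j$.

**Lemma 2.** *Suppose (9) is strict on line $k$ at a feasible point of ROPF. Label the lines of $\mathcal P_k$ as $1,\dots,k$. Suppose $A_1,\dots,A_{k-1}$ are invertible, and set $\sigma_{k-1}:=z_k$ and $\sigma_{j-1}:=A_j^{-1}\sigma_j$. If $\sigma_0,\dots,\sigma_{k-1}\in K$, then the point is not optimal.*

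*Proof.* Set $\sigma'_k:=0$, $\sigma'_{k-1}:=z_k$, and $\sigma'_{j-1}:=A_j^{-1}(\sigma'_j-\epsilon z_j)$ for $j<k$. For small $\epsilon>0$, the vectors $\sigma'_0,\dots,\sigma'_{k-1}$ lie in $K$. We have $\sigma'_{j-1}-\sigma'_j=d_jz_j$, where $d_k=1$ and

$$d_j=2\langle S_j,\sigma'_{j-1}\rangle/v_{j-1}-\epsilon\qquad(j<k).$$

For small $t>0$, replace $(S_j,\ell_j)$ on the path by $(S_j-t\sigma'_{j-1},\ \ell_j-td_j)$. Keep $s$ and all other flows and currents, and recompute $v$ from (2). Then (1) and (6) still hold.

The voltage drop on path line $j$ decreases by $t\langle z_j,\sigma'_{j-1}+\sigma'_j\rangle>0$, and the other drops are unchanged. So no voltage decreases. In particular (5) holds, and it suffices to check (9) with the old voltages.

For $j<k$, the quantity $\ell_j-|S_j|^2/v_{j-1}$ increases by $t\epsilon-O(t^2)>0$. On line $k$ it was positive and remains so. The new point is therefore feasible, and $P_0$ has decreased by $t\operatorname{Re}\sigma'_0>0$. $\square$

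Lemma 2 involves a solution of ROPF. To obtain a condition on the network alone, we bound the angle through which $\sigma_j$ can turn. Let

$$b(\phi):=2\sin\phi\,e^{\mathbf i\phi}=\sin2\phi+2\mathbf i\sin^2\phi.$$

**Lemma 3.** *Let $\Delta<1$ and $L:=\sqrt{\Delta H/(1-\Delta)}$. Let $m$ and $\rho>0$ be real Lipschitz functions on $[\beta,\pi/2]$ such that*

$$|b(\psi-a)-m(\psi)|\le\rho(\psi)\qquad\text{for all }a\in[\alpha,\beta].\tag{13}$$

*Put $G:=m/\rho$. Then ROPF is exact, provided that*

$$L+\frac12\big(\|G\|_\infty+2L\operatorname{Lip}G\big)\ln\frac{1+\Delta}{1-\Delta}<\int_\beta^{\pi/2}\frac{d\psi}{\rho(\psi)}.\tag{14}$$

*If $G\equiv1$, the second term on the left may be replaced by $\frac12\ln(1+\Delta)$.*

*Proof.* Suppose (9) is strict on line $k$ at an optimal solution, and use the notation of Lemma 2. By (11), $v_j-|z_j|^2\ell_j\ge(1-\Delta)v_{\min}$. Hence $\det A_j>0$, and by Lemma 2 some $\sigma_j$ lies outside $K$.

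We interpolate along each line. For $t=j-1+\theta$ with $0\le\theta\le1$ and $1\le j<k$, put

$$\sigma(t):=\sigma_{j-1}-2\theta u_j\langle u_jy_j,\sigma_{j-1}\rangle,\qquad\omega(t):=\frac{y_j}{1-2\theta\operatorname{Re}y_j},$$

$$\lambda(t):=\sum_{i<j}\ln\det A_i+\ln(1-2\theta\operatorname{Re}y_j).$$

The map $\sigma_{j-1}\mapsto\sigma(t)$ has determinant $1-2\theta\operatorname{Re}y_j>0$, so $\sigma(t)\ne0$. Also $\sigma(j)=\sigma_j$ and $\dot\sigma=-2u_j\langle u_j\omega,\sigma\rangle$. Let $\psi(t)$ be the continuous argument of $\sigma(t)$ with $\psi(k-1)=a_k$. Then

$$\dot\psi=\langle b(\psi-a_j),\omega\rangle,\qquad\dot\lambda=-2\operatorname{Re}\omega.\tag{15}$$

We need two estimates. First, Cauchy–Schwarz, (9) and (12) give

$$\int_{j-1}^j|\omega|\,dt\le\Big(\int_{j-1}^j|\omega|^2dt\Big)^{1/2}=\frac{|y_j|}{\sqrt{\det A_j}}\le\sqrt{\frac{h_j\,g_j\ell_j}{(1-\Delta)v_{\min}}}.$$

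Since bus $k-1$ is not a leaf, Cauchy–Schwarz and (11) now give $\int_0^{k-1}|\omega|\,dt\le L$.

Second, for integers $0\le i\le j<k$, equation (12) gives

$$e^{\lambda(j)-\lambda(i)}=\frac{v_j}{v_i}\prod_{l=i+1}^j\Big(1-\frac{|z_l|^2\ell_l}{v_l}\Big).$$

By (11) the product lies in $[1-\Delta,1]$. Since $\lambda$ is monotone between consecutive integers, it follows that

$$-\ln\frac{1+\Delta}{1-\Delta}\le\lambda(t')-\lambda(t)\le\ln(1+\Delta)\qquad\text{for all }t\le t'.\tag{16}$$

The angle $\psi$ takes one of the values $\pi/2$ and $\alpha+\beta-\pi/2$. The reflection

$$(\psi,a_j,\omega)\mapsto(\alpha+\beta-\psi,\ \alpha+\beta-a_j,\ \bar\omega)$$

exchanges these values and preserves (15) and both estimates. So we may assume that $\psi$ takes the value $\pi/2$. As $\psi(k-1)\le\beta$, there is an interval $[t_0,t_1]$ on which $\psi$ goes from $\pi/2$ to $\beta$ and stays in $[\beta,\pi/2]$. On it, (13) and (15) give

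$$-\dot\psi=-\langle b-m,\omega\rangle-m\operatorname{Re}\omega\le\rho|\omega|+\tfrac12m\dot\lambda.$$

Dividing by $\rho$ and integrating,

$$\int_\beta^{\pi/2}\frac{d\psi}{\rho}\le L+\frac12\int_{t_0}^{t_1}G(\psi)\dot\lambda\,dt.$$

If $G\equiv1$, the last integral is at most $\ln(1+\Delta)$ by (16). In general, integrate by parts against $\lambda-\lambda(t_0)$, using (16) and $\int|\dot\psi|\le2L$. In either case we contradict the hypothesis. $\square$

**Theorem 4.** *ROPF is exact for every $\mathcal S$, every $f$ and every strictly increasing $f_0$, provided that $\Delta<1$ and*

$$\sqrt{\frac{\Delta H}{1-\Delta}}<\max\left\{\ln\frac{\cos\alpha}{\sqrt{1+\Delta}\,\sin\delta},\ \ \frac12\ln\frac{\tan(\pi/4-\alpha/2)}{\tan(\delta/2)}\right\}.\tag{17}$$

*Proof.* For $0\le\phi<\pi/2$, the inequality $|b(\phi)-m|\le m$ holds whenever $m\ge\tan\phi$. So $m=\rho=\tan(\psi-\alpha)$ satisfies (13), and Lemma 3 gives the first bound. The choice $m=0$, $\rho=2\sin(\psi-\alpha)$ gives the second. $\square$

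For narrow bands it is best to take the smallest disc in (13). For $\psi\in[\beta,\alpha+\pi/2]$, put $\phi_1:=\psi-\beta$ and $\phi_2:=\psi-\alpha$. From now on,

$$\vartheta:=\min\{\phi_1+\phi_2,\ \arctan(\sin2\phi_2)\},\qquad m:=\tan\vartheta,\qquad\rho:=|b(\phi_2)-m|,\tag{18}$$

$$\kappa=\kappa(\alpha,\beta):=\int_\beta^{\pi/2}\frac{d\psi}{\rho(\psi)}.\tag{19}$$

Note that $|b(\phi)-m|=|e^{2\mathbf i\phi}-(1+\mathbf im)|$ is an increasing function of $|2\phi-\vartheta|\in[0,\pi]$. Since $\vartheta\le\phi_1+\phi_2$, its maximum over $[\phi_1,\phi_2]$ is attained at $\phi_2$. So (13) holds. Moreover, exactly one of the following cases occurs.

- **Case A:** $m=\sin2\phi_2$.
- **Case B:** $\vartheta=\phi_1+\phi_2$, $\ \sin2\phi_1\le m<\sin2\phi_2$, and $|b(\phi_1)-m|=\rho$.

The functions $m$ and $\rho$ are jointly Lipschitz in $(\psi,\beta)$. Since $|b(\phi_2)-b(\phi_1)|=2\sin\delta$, we also have

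$$\rho\ge\max\{\sin\delta,\ 2\sin^2\phi_2\}.\tag{20}$$

If $\delta\ge\pi/4$, only Case A occurs, and $\kappa=\frac12(\cot\delta-\tan\alpha)$.

**Theorem 5.** *There is $c=c(\alpha,\beta)$ such that ROPF is exact for every $\mathcal S$, every $f$ and every strictly increasing $f_0$, provided that*

$$H\le\kappa^2/\Delta-c.$$

*Proof.* Take $c>2\kappa^2$. The hypothesis then forces $\Delta<1/2$ and $L^2\le\kappa^2-(c-\kappa^2)\Delta$. Hence $L\le\kappa-(c-\kappa^2)\Delta/(2\kappa)$. With the functions (18), the second term in (14) is at most $C(\alpha,\beta)\Delta$. So (14) holds for large $c$. $\square$

## IV. SHARPNESS OF THE THRESHOLD

We construct a feeder at whose far end additional loss in a suitable line *lowers* the total loss. We then show that any such feeder makes OPF hard.

### A. Line networks

Consider a line network with buses $0,\dots,n$. Its power flows with positive voltages are parametrized by $y=(y_1,\dots,y_n)$ through

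$$S_j=\frac{v_{j-1}y_j}{\bar z_j},\quad\ell_j=\frac{v_{j-1}|y_j|^2}{|z_j|^2},\quad v_j=v_{j-1}|1-y_j|^2,\quad s_j=S_j-z_j\ell_j-S_{j+1},\tag{21}$$

where $S_{n+1}=0$. Fix $y$. Given a terminal price $\pi_n\in\mathbb C$, set $w_n=0$ and define, for $j=n,\dots,1$,

$$\begin{aligned}\nu_j&:=\langle\pi_j,u_j\rangle-w_j|z_j|,\\ \pi_{j-1}&:=\pi_j-2w_jz_j-2\nu_ju_jy_j,\\ w_{j-1}&:=w_j+\nu_j|y_j|^2/|z_j|.\end{aligned}\tag{22}$$

Let primes denote the power flow with any other parameter $y'$. Then

$$\langle\pi_0,S'_1\rangle+w_0=\sum_{j=1}^n\langle\pi_j,s'_j\rangle+T,\qquad T:=\sum_{j=1}^n\frac{\nu_jv'_{j-1}}{|z_j|}\,|y'_j-y_j|^2.\tag{23}$$

To see this, put $\Phi_j:=\langle\pi_j,S'_{j+1}\rangle+w_jv'_j$. By (1) and (2),

$$\Phi_{j-1}-\Phi_j-\langle\pi_j,s'_j\rangle=\langle\pi_{j-1}-\pi_j+2w_jz_j,S'_j\rangle+(w_{j-1}-w_j)v'_{j-1}+\nu_j|z_j|\ell'_j.$$

By (21) and (22), the right-hand side is the $j$th term of $T$. Summing over $j$ gives (23).

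Call $(z,y,\zeta)$ a *reversing feeder* if the angles of $z_1,\dots,z_n$ and $\zeta$ lie in $[\alpha,\beta]$ and the following hold.

1. The power flow (21) has $v_j>v_{\min}$ and $\hat v_j<v_{\max}$ for $j=1,\dots,n$.
2. The real-linear map $\pi_n\mapsto\pi_0$ is invertible.
3. The solution of (22) with $\pi_0=1$ has $\nu_j>0$ for all $j$, and $\langle\pi_n,\zeta\rangle<0$.

These three conditions are open. So any reversing feeder can be approximated by one whose data have rational real and imaginary parts.

**Lemma 6.** *There is $c=c(\alpha,\beta)$ such that every voltage band admits a rational reversing feeder with*

$$\sum_{j=1}^nh_j\le\kappa^2/\Delta+c,\qquad\ln\frac{|Z_n|}{|Z_1|}\le2\kappa^2/\Delta+c.$$

*Proof.* A reversing feeder for one band is also one for any larger band. After enlarging $c$, it therefore suffices to treat small $\Delta$. By openness we may ignore rationality. Put

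$$\eta:=M\Delta,\qquad\beta':=\beta-2\eta,\qquad\tau:=\Delta^3,$$

where the large constant $M$ is fixed in Step 3. We take $\Delta$ small enough that $\eta\le\delta/4$. The constants in $O(\cdot)$ below depend only on $\alpha,\beta$, and not on $M$. In this proof $m$, $\rho$ and $G=m/\rho$ are defined by (18) with $\beta'$ in place of $\beta$.

*Step 1: angles and flows.* The map $A_j$ depends only on $(a_j,y_j)$. We choose these pairs successively, setting $\sigma_0:=\mathbf i$, $\sigma_j:=A_j\sigma_{j-1}$ and $\psi_j:=\arg\sigma_j$.

Take $a_1=\alpha$ and $y_1=1-\sqrt{v_{\min}(1+\Delta^2)}$. Then $|y_1|\le\Delta$ and $\psi_1=\pi/2+O(\Delta)$.

Write $Y_j:=\sum_{i=2}^j\operatorname{Re}y_i$. For $j\ge2$, as long as $\psi_{j-1}>\beta'+\eta$, evaluate $m$ and $\rho$ at $\psi_{j-1}$ and set

$$a_j:=\begin{cases}\beta'&\text{if Case B holds and }Y_{j-1}<0,\\ \alpha&\text{otherwise,}\end{cases}\qquad y_j:=-\tau\,\frac{b(\psi_{j-1}-a_j)-m}{\rho}.$$

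Then $|y_j|=\tau$. In Case A, $\operatorname{Re}y_j=0$. In Case B, $\operatorname{Re}y_j\ge0$ if $Y_{j-1}<0$, and $\operatorname{Re}y_j\le0$ otherwise. Hence $|Y_j|\le\tau$ for all $j$.

By (15),

$$\psi_j-\psi_{j-1}=-\tau\rho+m\operatorname{Re}y_j+O(\tau^2).$$

Let $F$ be a primitive of $1/\rho$ and put $U_j:=F(\psi_j)-G(\psi_j)Y_j$. Since $1/\rho$ and $G$ are Lipschitz and $|Y_j|\le\tau$,

$$U_j-U_{j-1}=-\tau+O(\tau^2).$$

It follows inductively that $\psi_j\le\psi_1+O(\tau)<\alpha+\pi/2$, so (18) remains defined. It also follows that the process stops at some $n=N+1\ge2$, with

$$N\tau\le F(\psi_1)-F(\beta')+O(\tau)=\kappa+O(\eta+\Delta).\tag{24}$$

In particular $\sum_j|y_j|=O(1)$. The stopping rule gives

$$\beta'+\eta/2\le\psi_j\le\alpha+\pi/2\quad(1\le j\le n),\qquad\psi_n\le\beta-\eta.\tag{25}$$

*Step 2: impedances and voltages.* Put $h:=N\tau^2/(\Delta-4\Delta^2)=O(\Delta^2)$. Choose $|z_1|=1$ and

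$$|z_j|=\frac{2h}{1-h}\langle Z_{j-1},u_j\rangle\qquad(j\ge2),$$

so that $h_j=h$ for $j\ge2$. Then

$$\sum_jh_j=1+\frac{(N\tau)^2}{\Delta-4\Delta^2},\qquad\ln\frac{|Z_n|}{|Z_1|}\le\frac{2Nh}{1-h}.$$

Once $M$ is fixed, (24) gives the two bounds in the lemma. We also have

$$\sum_j\frac{|y_j|^2}{h_j}=y_1^2+\Delta-4\Delta^2\le\Delta.\tag{26}$$

By (21), $\ln(v_j/v_1)=-2Y_j+O(N\tau^2)=O(\tau)$. Hence for $j\ge1$,

$$v_j=v_{\min}\big(1+\Delta^2+O(\Delta^3)\big)>v_{\min}.$$

On a line network, $2\langle Z_j,z_i\rangle\le g_i$ for $i>j$. Since $g_i\ell_i=v_{i-1}|y_i|^2/h_i$, identity (10) gives

$$\hat v_j\le v_j+\sum_ig_i\ell_i\le v_{\min}\big(1+\Delta-2\Delta^2+O(\Delta^3)\big)<v_{\max}.$$

This is condition 1.

*Step 3: prices.* The second equation of (22) can be written as

$$\pi_{j-1}=A_j^{\mathsf T}\pi_j-2w_jz_j(1-y_j).\tag{27}$$

Let $\Pi:=\max_j|\pi_j|$ and $\Omega:=\sum_{j\ge1}|w_j||z_j|$, so that $|\nu_j|\le\Pi+\Omega$. By (7), $g_k\ge2\cos\delta\,|z_k|\sum_{j<k}|z_j|$. Therefore (22) and (26) give

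$$\Omega\le(\Pi+\Omega)\sum_k|y_k|^2\,\frac{\sum_{j<k}|z_j|}{|z_k|}\le(\Pi+\Omega)\frac{\Delta}{2\cos\delta}.$$

Thus $\Omega=O(\Delta\Pi)$.

Since each $|y_j|\le\Delta$ and $\sum_j|y_j|=O(1)$, all products of consecutive $A_j$ and their inverses have norm $O(1)$. So (27) gives $\Pi=O(|\pi_n|)$ and

$$\pi_j=A_{j+1}^{\mathsf T}\cdots A_n^{\mathsf T}\pi_n+O(\Delta|\pi_n|).$$

Taking $j=0$ proves condition 2, with an inverse of norm $O(1)$.

For the solution with $\pi_0=1$ we obtain $\pi_j=\pi_j^\circ+O(\Delta)$, where

$$\pi^\circ_j:=(A_1^{\mathsf T}\cdots A_j^{\mathsf T})^{-1}1=\frac{-\mathbf i\sigma_j}{\det(A_j\cdots A_1)}.$$

The last equality is the identity $A^{-\mathsf T}=J^{-1}AJ/\det A$ for $2\times2$ matrices, where $J$ is multiplication by $\mathbf i$. Consequently $\langle\pi_j^\circ,e^{\mathbf ia}\rangle=|\pi_j^\circ|\sin(\psi_j-a)$, and $|\pi_j^\circ|$ is bounded below.

By (25) and $a_j\le\beta'$, there is $c'=c'(\alpha,\beta)>0$ such that

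$$\nu_j\ge c'\eta-O(\Delta),\qquad\langle\pi_n,e^{\mathbf i\beta}\rangle\le-c'\eta+O(\Delta).$$

Fixing $M$ large gives condition 3 with $\zeta=e^{\mathbf i\beta}$. $\square$

### B. General radial networks

**Lemma 7.** *Fix a rational reversing feeder with its loads (21). Attach leaves to bus $n$ by lines of impedance $\zeta$, and take the power loss as the objective.*

*(a) With one leaf of zero load, OPF is feasible and the optimal value of ROPF is strictly smaller than that of OPF.*

*(b) With arbitrarily many leaves, whose loads range over line segments, it is NP-hard to decide whether OPF has a feasible point with loss at most a given rational number. This remains true if (6) is deleted or replaced by $v_k\le v_{\max}$.*

*Proof.* Constants in this proof depend on the fixed feeder and band, but not on the leaves.

We first show that $y'\mapsto s'$ is a local diffeomorphism at $y$. Differentiating (23) there gives $\langle\pi_0,dS_1\rangle=\sum_j\langle\pi_j,ds_j\rangle$ for every terminal price. If $ds=0$, condition 2 forces $dS_1=0$. Equations (3), (2) and (1) then give in turn $d\ell_1=0$, $dv_1=0$, $dS_2=0$, and so on. Thus $dy=0$, as required. Hence a small extra load $W$ at bus $n$ is served by a power flow $y'=y+O(|W|)$ that depends continuously on $W$.

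Now take the prices with $\pi_0=1$. They are rational, as one sees by writing (22) in terms of $\nu_j|z_j|$. Put

$$c_0:=-\langle\pi_n,\zeta\rangle>0,\qquad d:=\mathbf i(\pi_n-1).$$

We have $d\ne0$ because $\langle1,\zeta\rangle>0$.

Index the leaves by $k$, and let each load $s_k$ be a real multiple of $d$. Then $\langle\pi_n-1,s_k\rangle=0$. The leaves draw $W=\sum_k(s_k+\zeta\ell_k)$ from bus $n$. Let $\mathcal L^*$ be the loss of the feeder without leaves. By (23), the loss of any point that satisfies (3) on the feeder is

$$\mathcal L=\mathcal L^*+T-c_0\sum_k\ell_k,\qquad T\ge0.\tag{28}$$

*(a)* In OPF the leaf has $v_k\ell_k=|s_k|^2=0$. So the optimal loss is $\mathcal L^*$, attained at $y'=y$. In ROPF take $\ell_k=t$ and $S_k=t\zeta$ for small $t>0$, and serve $W=t\zeta$ as above. This point is feasible by condition 1, and its loss is $\mathcal L^*-c_0t+O(t^2)$.

*(b)* We reduce from PARTITION [13]: given positive integers $t_k$, decide whether $\sum_k\pm t_k=0$ for some choice of signs. Put $\Sigma:=\sum_kt_k$ and $e_k:=t_k/\Sigma$. For a small $\epsilon>0$, give leaf $k$ the load

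$$s_k=\epsilon e_k\xi_kd,\qquad\xi_k\in[-1,1].$$

Since $\sum_k|s_k|\le\epsilon|d|$, all these loads satisfy (6) strictly. Let $c_3:=c_0|d|^2/v_n$, which is rational.

*Suppose a partition exists.* Let $\xi_k=\pm1$ be its signs, so that $\sum_ks_k=0$. For $\chi\in[0,\,2\epsilon^2|d|^2/v_n]$, serve the extra load $W=\chi\zeta$. Let $\ell_k(\chi)$ be the smaller root of $v'_n\ell=|s_k+\zeta\ell|^2$. It is continuous in $\chi$ and equals $|s_k|^2(1+O(\epsilon))/v_n$. By the intermediate value theorem, some $\chi$ satisfies $\chi=\sum_k\ell_k(\chi)$. This gives a feasible point of OPF with $T=O(\epsilon^4)$. By (28),

$$\mathcal L\le\mathcal L^*-c_3\epsilon^2\sum_ke_k^2+C\epsilon^3=:B,\tag{29}$$

where $C$ is an integer constant, chosen large enough for (30) as well.

*Suppose no partition exists.* Consider a point that satisfies (1)–(3) and (5) and has $\mathcal L\le\mathcal L^*$. Then $\sum_k\ell_k=\sum_k|s_k|^2/v_k=O(\epsilon^2)$, so $T=O(\epsilon^2)$ by (28).

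By (5) and condition 3, $T$ is at least a positive constant times $|y'-y|^2$. Hence $y'=y+O(\epsilon)$, and every leaf has $v_k=v_n+O(\epsilon)$. Also $|W|=|s'_n-s_n|=O(|y'-y|)$, so $T\ge c_1|W|^2$ for some $c_1>0$. With $c_2:=c_1|d|^2$, equation (28) gives

$$\mathcal L\ge\mathcal L^*+\epsilon^2\Big[c_2\Big(\sum_ke_k\xi_k\Big)^2-c_3\sum_ke_k^2\xi_k^2\Big]-C\epsilon^3.\tag{30}$$

Rounding each $\xi_k$ to a nearest sign shows that

$$\frac1\Sigma\le\Big|\sum_ke_k\xi_k\Big|+\sum_ke_k(1-|\xi_k|).$$

As $e_k\ge1/\Sigma$, either $|\sum_ke_k\xi_k|\ge1/(2\Sigma)$ or $\sum_ke_k^2(1-\xi_k^2)\ge1/(2\Sigma^2)$. So the bracket in (30) is at least

$$-c_3\sum_ke_k^2+\frac{\min(c_2,c_3)}{4\Sigma^2}.$$

Take $\epsilon=1/(M\Sigma^2)$, where $M>8C/\min(c_2,c_3)$ is a large fixed integer. Then $\mathcal L>B$. Also $B<\mathcal L^*$, so points with $\mathcal L>\mathcal L^*$ have loss above $B$ too.

Thus a feasible point with loss at most $B$ exists if and only if a partition does. All the data are rational and of polynomial length. The second half of the argument used no upper voltage limit, and the point built in the first half has $v\le\hat v<v_{\max}$. This proves the last assertion. $\square$

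In these instances $\xi=0$ achieves the loss $\mathcal L^*$. The estimate $y'=y+O(\epsilon)$ therefore applies to every optimal solution, and no voltage limit binds there. Leaves do not count in $H$ or $\Lambda$, so Lemmas 6 and 7 give the following result.

**Theorem 8.** *There is $c=c(\alpha,\beta)$ with the following property. For any fixed voltage band, consider loss minimization on radial networks with impedance angles in $[\alpha,\beta]$ and*

$$H\le\kappa^2/\Delta+c,\qquad\ln\Lambda\le2\kappa^2/\Delta+c.$$

*On some such line network with fixed loads, OPF is feasible and ROPF has a strictly smaller optimal value. Moreover, OPF is NP-hard on this class, even when each load ranges over a point or a segment and no voltage limit binds at an optimum. It remains NP-hard without upper voltage limits.*

Since the reduction is from PARTITION, this is hardness in the weak sense. The threshold takes a simple form when the $r/x$ ratios are close to each other.

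**Corollary 9.** *For a suitable $c=c(\alpha,\beta)$, ROPF is exact for all loads if $\ln\Lambda\le2\kappa^2\cos^2\delta/\Delta-c$, and OPF is NP-hard on networks with $\ln\Lambda\le2\kappa^2/\Delta+c$. For fixed $\alpha$,*

$$\lim_{\delta\to0}2\delta\kappa^2=\frac{\Gamma(1/4)^4}{16\pi}=3.437\ldots$$

*Proof.* The first two claims follow from Lemma 1 and Theorems 5 and 8. For the limit, substitute $\psi=\beta+t\sqrt{\delta/2}$ in (19). For fixed $t$ and small $\delta$, Case B holds, and

$$\sin2\phi_2-m=\delta+O(\delta^{3/2}),\qquad2\sin^2\phi_2=t^2\delta+O(\delta^{3/2}).$$

Thus $\rho/\delta\to\sqrt{1+t^4}$. By (20), $\delta/\rho=O(1/(1+t^2))$ uniformly. Dominated convergence gives

$$\sqrt{2\delta}\,\kappa\to\int_0^\infty\frac{dt}{\sqrt{1+t^4}}=\frac{\Gamma(1/4)^2}{4\sqrt\pi}.\qquad\square$$

Hence, letting first $\Delta\to0$ and then $\delta\to0$, the transition occurs at $\Delta\cdot\delta\cdot\ln\Lambda=3.437\ldots$

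## V. CASE STUDY

### A. Verifying sufficient conditions

For limits of $\pm5\%$ we have $v_{\min}=0.9025$, $v_{\max}=1.1025$ and $\Delta\approx0.2216$. Table II lists depths certified by Theorem 4, and impedance ratios certified by Theorem 4 with Lemma 1. Either bound suffices, for any number of buses and any loads and generation.

TABLE II: Networks on which ROPF is exact for all loads, with a $\pm5\%$ band.

| Impedance angles | $H$ at most | or $\Lambda$ at most |
|---|---|---|
| $40^\circ$ to $50^\circ$ | 6.7 | 60,000 |
| $30^\circ$ to $45^\circ$ | 4.3 | 450 |
| $20^\circ$ to $40^\circ$ | 2.9 | 29 |

By contrast, C1 of [3] fails on any network with two consecutive lines once the generation limits are large enough.

**Remark 1.** Under Theorem 4 or 5, the set of load vectors that can be served subject to (5) and (6) is convex. Indeed, fix loads that are feasible for ROPF and minimize $P_0$. The minimum is attained by (11), and it is a true power flow. So the set is a projection of the convex set defined by (1), (2), (5), (6) and (9).

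### B. A hard instance

The $x/r$ ratios in the 56-bus circuit of [1] range from about $0.22$ to $2.43$. With such a spread, a single line can be a reversing feeder. Take

$$z_1=0.04+0.01\,\mathbf i,\qquad\zeta=0.05+0.12\,\mathbf i,\qquad y_1=0.04-0.28\,\mathbf i.$$

Then $S_1=(44-108\,\mathbf i)/17$, $s_1=(12-116\,\mathbf i)/17$, $v_1=1$ and $\hat v_1=1.08$. Also $\det A_1=0.92$, and the solution of (22) with $\pi_0=1$ is

$$\pi_1=\frac{479-216\,\mathbf i}{391},\qquad\nu_1|z_1|=\frac1{23}>0,\qquad\langle\pi_1,\zeta\rangle=-\frac{197}{39100}<0.$$

By Lemma 7, loss minimization is NP-hard on trees of height two with these two impedances, for any band with $v_{\min}<1$ and $v_{\max}>1.08$. This includes the $\pm5\%$ band, and bands with $\Delta$ just above $0.08$.

These trees have $H=1$, and Theorem 4 shows that ROPF is exact on them whenever $\Delta\le0.046$. Here $\kappa=85/344$. The leading-order threshold $\Delta=\kappa^2\approx0.061$ lies between the two values.

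**Remark 2.** The hard instances are heavily stressed: the voltage angle across the first line above is about $16^\circ$. They do not conflict with the exactness found in [1], [3] at actual loadings. They show that for widely spread $r/x$ ratios and a $\pm5\%$ band, some information on the loads is indispensable. Our conditions complement C1 and do not contain it.

## VI. CONCLUSION

We have studied when the voltage band alone makes the second-order cone relaxation of radial OPF exact, in the model without shunts or line limits and with the upper limit imposed on the linearized voltages. It does so for all loads up to harmonic depth $\kappa^2/\Delta-c$. At depth $\kappa^2/\Delta+c$ the relaxation can fail and loss minimization is weakly NP-hard. We have not determined the threshold within this window of constant width.

## REFERENCES

[1] N. Li, L. Chen, and S. H. Low, "Exact convex relaxation of OPF for radial networks using branch flow model," in *Proc. IEEE SmartGridComm*, 2012, pp. 7–12.

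[2] M. E. Baran and F. F. Wu, "Optimal capacitor placement on radial distribution systems," *IEEE Trans. Power Delivery*, vol. 4, no. 1, pp. 725–734, 1989.

[3] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Automatic Control*, vol. 60, no. 1, pp. 72–87, 2015.

[4] S. Huang, Q. Wu, J. Wang, and H. Zhao, "A sufficient condition on convex relaxation of AC optimal power flow in distribution networks," *IEEE Trans. Power Systems*, vol. 32, no. 2, pp. 1359–1368, 2017.

[5] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of the optimal power flow in radial distribution networks including transverse components," *IEEE Trans. Automatic Control*, vol. 63, no. 3, pp. 682–697, 2018.

[6] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," *arXiv:2610.27897*, 2026.

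[7] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Part I," *IEEE Trans. Power Systems*, vol. 28, no. 3, pp. 2554–2564, 2013.

[8] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," *arXiv:2610.41220*, 2026.

[9] J. Lavaei, D. Tse, and B. Zhang, "Geometry of power flows and optimization in distribution networks," *IEEE Trans. Power Systems*, vol. 29, no. 2, pp. 572–583, 2014.

[10] B. Kocuk, S. S. Dey, and X. A. Sun, "Inexactness of SDP relaxation and valid inequalities for optimal power flow," *IEEE Trans. Power Systems*, vol. 31, no. 1, pp. 642–651, 2016.

[11] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Systems*, vol. 31, no. 1, pp. 798–801, 2016.

[12] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Mathematical Programming*, vol. 39, pp. 117–129, 1987.

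[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.
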